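\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{fullpage}

\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\hb}{\bm{h}}
\newcommand{\ub}{\bm{u}}
\newcommand{\G}{\bm{G}}
\newcommand{\U}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\yhat}{\widehat{\y}_\Omega}
\newcommand{\yprd}{\widehat{\y}}

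\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Finite Surrogate Regret for\\ Online Structured Prediction with Fenchel--Young Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online structured prediction in which the true output is revealed after every round.
\citet{SBTO24} showed that online gradient descent on a Fenchel--Young loss, followed by their randomized decoding, has a surrogate regret that does not grow with the number of rounds.
Their proof combines a case analysis of the decoder, a Bregman-divergence bound for Legendre-type regularizers, and a small-loss regret bound.
We give a short, elementary proof for the same algorithm, learning rate, and constant.
The two branches of the decoder are bounded by the difference and the sum of the same two squares, so adding them leaves only the squared residual.
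A perceptron-style telescoping sum then bounds the total squared residual.
The regularizer need not be differentiable or of Legendre type.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{structured prediction}, the object to be predicted is a class, a label set, a ranking, or another member of a finite set $\Ycal\subseteq\R^d$.
In the online version, a learner repeatedly sees an input $\x_t$, answers $\yprd_t\in\Ycal$, and pays a target loss $L(\yprd_t;\y_t)$ when the true output $\y_t$ is disclosed.
The benchmark is a fixed linear estimator $\U$, whose scores $\U\x_t$ are judged by a convex surrogate loss $S$.
This leads to the \emph{surrogate regret}
\[
  \sum_{t=1}^T L(\yprd_t;\y_t)-\sum_{t=1}^T S(\U\x_t;\y_t).
\]

\citet{vdH20} found that, in multiclass classification, a randomized learner can keep the expectation of this quantity bounded independently of $T$.
\citet{SBTO24} obtained such a bound for general structured outputs and the Fenchel--Young losses of \citet{BMN20}.
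Their learner computes scores by online gradient descent (OGD) and turns them into outputs by \emph{randomized decoding}.
Their main result, Theorem~4.2, bounds its expected surrogate regret by an explicit multiple of $\norm{\U}_\F^2$.\footnote{We follow the numbering of the arXiv version. The result is Theorem~7 in the proceedings.}

The proof of that theorem has several stages.
The decoder is analyzed by cases, and the harder case ends in a two-variable polynomial inequality.
Properties of Legendre-type functions then relate the decoder's loss to the learner's surrogate loss.
Finally, the regret bound of OGD is converted into a small-loss bound, whose growing term is cancelled against the \emph{surrogate gap}.

We give a proof that follows a single quantity: the squared distance $\Delta^2$ from the regularized prediction to the true output.
The new ingredient is the analysis of the decoder (Lemma~\ref{lem:decoding}).
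Let $\Delta_*$ be the distance from the regularized prediction to $\Ycal$.
Up to a common factor, the two branches of the decoder contribute at most
\[
  \Delta^2-\Delta_*^2 \qquad\text{and}\qquad \Delta^2+\Delta_*^2
\]
to the expected loss, whether or not the nearest output is the correct one.
We then charge $\Delta^2$ directly to the loss of $\U$ and to the learner's progress toward $\U$.
The resulting Theorem~\ref{thm:main} contains the theorem of \citet{SBTO24} with its exact constant.
Their separately proved bound for the logistic loss is another special case (Section~\ref{sec:multiclass}).

\subsection{Additional Related Work}

\paragraph{Online structured prediction.}
\citet{STSY25} treat bandit and delayed feedback, and \citet{SBC26} treat changing comparators and further surrogate losses.
Both papers work on bounded domains and take the guarantee for randomized decoding from \citet{SBTO24}.
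We know of no earlier proof of that guarantee other than the original one.

\paragraph{Potential arguments.}
Measuring progress by the squared distance to a comparator is classical.
It belongs to the line of work running from the perceptron \citep{Nov62} through relative loss bounds for squared and matching losses \citep{CLW96,KW01} to OGD \citep{Zin03}.
\citet{KS09} and \citet{KKKS11} charge squared residuals to this potential for single-index and generalized linear models.
\citet{BST25} apply a perceptron argument to Fenchel--Young losses in offline binary classification with separable data.
Our telescoping step is an instance of this technique, and we claim no novelty for the technique itself.

\section{Preliminaries}

Fix a norm $\norm{\cdot}$ on $\R^d$ and $\kappa>0$ with $\norm{\cdot}_2\le\kappa\norm{\cdot}$.
Matrices carry the Frobenius inner product and norm $\norm{\cdot}_\F$.
We write $\Kcal=\conv(\Ycal)$ for the convex hull of the finite output set $\Ycal\subseteq\R^d$.

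\subsection{Problem Setting}

Linear estimators range over a closed convex set $\Wcal$ of matrices, which contains zero and may be unbounded.
The Euclidean projection onto $\Wcal$ is denoted by $\Pi_\Wcal$.
In round $t=1,\dots,T$, an adversary chooses $\x_t$ and $\y_t\in\Ycal$, possibly depending on earlier rounds.
The learner sees $\x_t$, plays a random $\yprd_t\in\Ycal$, and then sees $\y_t$.
We write $\E_t$ for the expectation over the learner's randomness in round $t$ alone.
The conditions on $\Ycal$ and $L$ are those of \citet{SBTO24}.

\begin{assumption}\label{as:target}
There are $\nu,\gamma>0$ such that
(I) distinct points of $\Ycal$ are at $\norm{\cdot}$-distance at least $\nu$,
(II) $L(\cdot;\y)$ is a non-negative affine function on $\Kcal$ for every $\y\in\Ycal$, and
(III) $L(\z;\y)\le\gamma\norm{\z-\y}$ for all $\z\in\Kcal$ and $\y\in\Ycal$.
\end{assumption}

\subsection{Fenchel--Young Loss}

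Let $\Psi$ be a function that is finite on $\Kcal$.
Let $\Omega$ equal $\Psi$ on $\Kcal$ and $+\infty$ elsewhere, and let $\Omega^*$ be its convex conjugate.
The \emph{Fenchel--Young loss} \citep{BMN20} of a score $\thb\in\R^d$ at $\y\in\Kcal$ is
\begin{equation}\label{eq:fy}
  S_\Omega(\thb;\y)=\Omega^*(\thb)+\Omega(\y)-\inpr{\thb,\y}
  =\max_{\z\in\Kcal}\bigl\{\inpr{\thb,\z-\y}-\Psi(\z)+\Psi(\y)\bigr\}.
\end{equation}
The choice $\z=\y$ shows that $S_\Omega\ge0$.
The maximizer, which does not depend on $\y$, is the \emph{regularized prediction} $\yhat(\thb)$.

\begin{assumption}\label{as:reg}
The maximum in \eqref{eq:fy} is attained, and $\Psi$ is $\lambda$-strongly convex on $\Kcal$ for some $\lambda>0$.
That is, for all $\z,\y\in\Kcal$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:sc}
  \Psi((1-\tau)\z+\tau\y)\le(1-\tau)\Psi(\z)+\tau\Psi(\y)-\frac\lambda2\tau(1-\tau)\norm{\z-\y}^2 .
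\end{equation}
\end{assumption}

Both assumptions are in force throughout.
\citet{SBTO24} also require $\Psi$ to be of Legendre type, and they phrase strong convexity with gradients.
Appendix~\ref{app:sc} checks that our proof covers their phrasing.

The next lemma compares the residual of one score with the loss of any other score.
It rests on the standard quadratic growth of a strongly convex function around its minimizer, which \citet{Blo22} also use for Fenchel--Young losses.

\begin{lemma}\label{lem:compare}
Let $\thb,\ub\in\R^d$, $\y\in\Kcal$, and $\mub=\yhat(\thb)$. Then
\[
  \frac\lambda2\norm{\mub-\y}^2\le S_\Omega(\ub;\y)+\inpr{\thb-\ub,\mub-\y}.
\]
\end{lemma}

\begin{proof}
The point $\mub$ minimizes $f=\Psi-\inpr{\thb,\cdot}$ over $\Kcal$, so \eqref{eq:sc} gives
\[
  0\le \frac{f((1-\tau)\mub+\tau\y)-f(\mub)}{\tau}\le f(\y)-f(\mub)-\frac\lambda2(1-\tau)\norm{\mub-\y}^2 .
\]
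Letting $\tau\downarrow0$, we obtain
\begin{equation}\label{eq:growth}
  \frac\lambda2\norm{\mub-\y}^2\le f(\y)-f(\mub)
  =\bigl\{\inpr{\ub,\mub-\y}-\Psi(\mub)+\Psi(\y)\bigr\}+\inpr{\thb-\ub,\mub-\y}.
\end{equation}
The term in braces is at most $S_\Omega(\ub;\y)$ by \eqref{eq:fy}.
\end{proof}

Inequality \eqref{eq:growth} also shows that $\yhat(\thb)$ is unique, and it yields the familiar formula $\nabla S_\Omega(\thb;\y)=\mub-\y$.
Indeed, for every $\hb\in\R^d$,
\[
  0\le\Omega^*(\thb+\hb)-\Omega^*(\thb)-\inpr{\hb,\mub}
  =\max_{\z\in\Kcal}\bigl\{\inpr{\hb,\z-\mub}-f(\z)+f(\mub)\bigr\}
  \le\max_{s\ge0}\Bigl\{\kappa\norm{\hb}_2s-\frac\lambda2s^2\Bigr\}
  =\frac{\kappa^2\norm{\hb}_2^2}{2\lambda}.
\]
We need this formula only to recognize the update in Algorithm~\ref{alg:learner} as OGD.

\section{Randomized Decoding}

Algorithm~\ref{alg:decoding} is the decoder of \citet{SBTO24}.
It either rounds the regularized prediction to a nearest output or samples an output whose mean is that prediction.

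\begin{algorithm}[ht]
\caption{Randomized decoding $\psi_\Omega$ \citep{SBTO24}}\label{alg:decoding}
\begin{algorithmic}[1]
\REQUIRE a score $\thb\in\R^d$
\STATE Let $\mub=\yhat(\thb)$, and let $\y^*$ be any point of $\Ycal$ nearest to $\mub$ in $\norm{\cdot}$
\STATE Let $\Delta_*=\norm{\mub-\y^*}$ and $p=\min\{1,2\Delta_*/\nu\}$
\STATE With probability $1-p$, return $\y^*$
\STATE Otherwise, return a sample from a distribution on $\Ycal$ with mean $\mub$
\end{algorithmic}
\end{algorithm}

The following bound is an intermediate claim in the proof of their Lemma~3.1.
Our proof uses the separation of $\Ycal$ in the form $\nu r\le r^2$.
Unlike $\nu\le r$, this holds for the distance $r$ between \emph{any} two outputs, equal or not, and it lets us complete a square.

\begin{lemma}\label{lem:decoding}
For all $\thb\in\R^d$ and $\y\in\Ycal$,
\[
  \E[L(\psi_\Omega(\thb);\y)]\le\frac{2\gamma}{\nu}\norm{\yhat(\thb)-\y}^2 .
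\]
\end{lemma}

\begin{proof}
Put $\Delta=\norm{\mub-\y}$ and $r=\norm{\y^*-\y}$.
By (II) and (III), the expected loss is at most $\gamma\bigl((1-p)r+p\Delta\bigr)$.
We have $\nu r\le r^2$ by (I) and $|r-\Delta_*|\le\Delta$ by the triangle inequality, so
\[
  (\nu-2\Delta_*)\,r\le(r-\Delta_*)^2-\Delta_*^2\le\Delta^2-\Delta_*^2 .
\]
The right-hand side is non-negative because $\y^*$ is a nearest output. Hence
\begin{align*}
  \nu(1-p)\,r=\max\{0,(\nu-2\Delta_*)\,r\}&\le\Delta^2-\Delta_*^2,\\
  \nu p\,\Delta\le2\Delta_*\Delta&\le\Delta^2+\Delta_*^2 .
\end{align*}
Add the two lines and multiply by $\gamma/\nu$.
\end{proof}

The lemma can hold with equality; see Appendix~\ref{app:tight}.

\section{Surrogate Regret Bound for Online Structured Prediction}

Write $S_t(\W)=S_\Omega(\W\x_t;\y_t)$.
Algorithm~\ref{alg:learner} is the learner of \citet{SBTO24}: since $\G_t=\nabla S_t(\W_t)$, it runs OGD with a constant learning rate on the losses $S_t$.

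\begin{algorithm}[ht]
\caption{OGD with randomized decoding \citep{SBTO24}}\label{alg:learner}
\begin{algorithmic}[1]
\REQUIRE a learning rate $\eta>0$
\STATE $\W_1\gets\bm{0}$
\FOR{$t=1,\dots,T$}
\STATE See $\x_t$, play $\yprd_t=\psi_\Omega(\W_t\x_t)$, and see $\y_t$
\STATE $\mub_t\gets\yhat(\W_t\x_t)$, \quad $\G_t\gets(\mub_t-\y_t)\x_t^\top$, \quad $\W_{t+1}\gets\Pi_\Wcal(\W_t-\eta\G_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second assertion below is Theorem~4.2 of \citet{SBTO24}.

\begin{theorem}\label{thm:main}
Let $C>0$ satisfy $\norm{\x_t}_2\le C$ for all $t$, and put $c=\frac{4\gamma}{\lambda\nu}$.
Run Algorithm~\ref{alg:learner} with $\eta=\frac{\lambda m}{C^2\kappa^2}$ for some $m\in(0,1)$.
Then, for every $\U\in\Wcal$,
\begin{equation}\label{eq:general}
  \sum_{t=1}^T\E_t[L(\yprd_t;\y_t)]\le\frac{c}{1-m}\left(\sum_{t=1}^TS_t(\U)+\frac{\norm{\U}_\F^2}{2\eta}\right).
\end{equation}
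In particular, if $\lambda>\frac{4\gamma}{\nu}$ and $m=\min\{\frac12,1-\frac{4\gamma}{\lambda\nu}\}$, then
\begin{equation}\label{eq:main}
  \sum_{t=1}^T\E_t[L(\yprd_t;\y_t)]\le\sum_{t=1}^TS_t(\U)+\frac{2\gamma C^2\kappa^2\norm{\U}_\F^2}{\lambda^2\nu(1-m)m}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta_t=\norm{\mub_t-\y_t}$, so that $\norm{\G_t}_\F=\norm{\mub_t-\y_t}_2\norm{\x_t}_2\le C\kappa\Delta_t$.
Projection onto $\Wcal$ does not increase the distance to $\U$.
Expanding $\norm{\W_t-\eta\G_t-\U}_\F^2$ and applying Lemma~\ref{lem:compare} with $\thb=\W_t\x_t$ and $\ub=\U\x_t$, we get
\begin{align*}
  \frac{\norm{\W_t-\U}_\F^2-\norm{\W_{t+1}-\U}_\F^2}{2\eta}
  &\ge\inpr{\W_t\x_t-\U\x_t,\mub_t-\y_t}-\frac\eta2\norm{\G_t}_\F^2\\
  &\ge(1-m)\frac\lambda2\Delta_t^2-S_t(\U).
\end{align*}
Since $\W_1=\bm{0}$, summing over $t$ gives
\[
  (1-m)\sum_{t=1}^T\frac\lambda2\Delta_t^2\le\sum_{t=1}^TS_t(\U)+\frac{\norm{\U}_\F^2}{2\eta}.
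\]
Lemma~\ref{lem:decoding} says that $\E_t[L(\yprd_t;\y_t)]\le c\cdot\frac\lambda2\Delta_t^2$, which proves \eqref{eq:general}.
For \eqref{eq:main}, use $\frac{c}{1-m}\le1$ on the non-negative sum $\sum_tS_t(\U)$, and substitute $c$ and $\eta$ in the other term.
\end{proof}

The proof applies to each realized sequence $(\x_t,\y_t)_{t\le T}$, so it covers adaptive adversaries and comparators chosen in hindsight.

\paragraph{Difference from earlier proofs.}
\citet{SBTO24} divide the analysis of the decoder according to whether $\y^*=\y$ and whether $\Delta_*<\nu/2$.
In the harder case, they derive constraints on $u=\Delta_*/\nu$ and $v=\Delta/\nu$ and conclude from the identity
\[
  2u^2+2v^2-u-v=(u+v-1)(2u+2v-1)+(2v-1)(1-2u).
\]
In Lemma~\ref{lem:decoding}, the cancellation of $\Delta_*^2$ replaces the cases, the constraints, and the identity.

They then bound both the target loss and $\norm{\G_t}_\F^2$ by multiples of $S_t(\W_t)$, solve the OGD regret inequality for a small-loss bound, and cancel its growing term.
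Both quantities are already bounded by multiples of $\Delta_t^2$.
By keeping $\Delta_t^2$, we skip these conversions, and the learner's surrogate loss never appears.
The round-by-round cancellation of \citet[Lemma~1]{vdH20} also avoids a small-loss bound, but it leaves the additive term $\norm{\U}_\F^2/(2\eta)$.
That term decays as $1/\lambda$, whereas the one in \eqref{eq:main} decays as $1/\lambda^2$.

\section{Online Multiclass Classification with Logistic Loss}\label{sec:multiclass}

Inequality \eqref{eq:general} does not require $c<1$, so the logistic loss needs no separate argument.
Let $\Ycal$ be the standard basis of $\R^d$, let $\norm{\cdot}=\norm{\cdot}_1$, and let $L(\z;\y)=1-\inpr{\z,\y}=\frac12\norm{\z-\y}_1$, which extends the 0-1 loss.
Let $\Psi(\z)=\sum_iz_i\ln z_i$, which is $1$-strongly convex on the simplex by Pinsker's inequality.
Then $\kappa=\lambda=1$, $\nu=2$, $\gamma=\frac12$, and $c=1$.

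Here $S_t/\ln2$ is the base-$2$ logistic loss.
OGD on this loss with learning rate $(1-\ln2)(\ln2)/C^2$ is Algorithm~\ref{alg:learner} with $m=1-\ln2$.
Thus \eqref{eq:general} reads
\[
  \sum_{t=1}^T\E_t[L(\yprd_t;\y_t)]\le\sum_{t=1}^T\frac{S_t(\U)}{\ln2}+\frac{C^2\norm{\U}_\F^2}{2(1-\ln2)\ln2},
\]
which is Theorem~5.1 of \citet{SBTO24}.

\begin{thebibliography}{99}

\bibitem[Bao et~al.(2025)]{BST25}
Bao, H., Sakaue, S., and Takezawa, Y. (2025).
Any-stepsize gradient descent for separable data under Fenchel--Young losses.
arXiv:2502.04889.

\bibitem[Blondel et~al.(2020)]{BMN20}
Blondel, M., Martins, A.~F.~T., and Niculae, V. (2020).
Learning with Fenchel--Young losses.
\emph{Journal of Machine Learning Research}, 21(35), 1--69.

\bibitem[Blondel et~al.(2022)]{Blo22}
Blondel, M., Llinares-L\'opez, F., Dadashi, R., Hussenot, L., and Geist, M. (2022).
Learning energy networks with generalized Fenchel--Young losses.
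\emph{Advances in Neural Information Processing Systems}, 35. arXiv:2205.09589.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW96}
Cesa-Bianchi, N., Long, P.~M., and Warmuth, M.~K. (1996).
Worst-case quadratic loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks}, 7(3), 604--619.

\bibitem[Kakade et~al.(2011)]{KKKS11}
Kakade, S.~M., Kalai, A.~T., Kanade, V., and Shamir, O. (2011).
Efficient learning of generalized linear and single index models with isotonic regression.
\emph{Advances in Neural Information Processing Systems}, 24.

\bibitem[Kalai and Sastry(2009)]{KS09}
Kalai, A.~T. and Sastry, R. (2009).
The Isotron algorithm: High-dimensional isotonic regression.
\emph{Conference on Learning Theory}.

\bibitem[Kivinen and Warmuth(2001)]{KW01}
Kivinen, J. and Warmuth, M.~K. (2001).
Relative loss bounds for multidimensional regression problems.
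\emph{Machine Learning}, 45, 301--329.

\bibitem[Novikoff(1962)]{Nov62}
Novikoff, A.~B.~J. (1962).
On convergence proofs on perceptrons.
\emph{Symposium on the Mathematical Theory of Automata}, 12, 615--622.

\bibitem[Sakaue et~al.(2024)]{SBTO24}
Sakaue, S., Bao, H., Tsuchiya, T., and Oki, T. (2024).
Online structured prediction with Fenchel--Young losses and improved surrogate regret for online multiclass classification with logistic loss.
\emph{Conference on Learning Theory}, PMLR 247, 4458--4486. arXiv:2402.08180.

\bibitem[Sakaue et~al.(2026)]{SBC26}
Sakaue, S., Bao, H., and Cao, Y. (2026).
Non-stationary online structured prediction with surrogate losses.
\emph{International Conference on Machine Learning}. arXiv:2510.07086.

\bibitem[Shibukawa et~al.(2025)]{STSY25}
Shibukawa, Y., Tsuchiya, T., Sakaue, S., and Yamanishi, K. (2025).
Bandit and delayed feedback in online structured prediction.
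\emph{Advances in Neural Information Processing Systems}, 38. arXiv:2502.18709.

\bibitem[Van~der Hoeven(2020)]{vdH20}
Van der Hoeven, D. (2020).
Exploiting the surrogate gap in online multiclass classification.
\emph{Advances in Neural Information Processing Systems}, 33. arXiv:2007.12618.

\bibitem[Zinkevich(2003)]{Zin03}
Zinkevich, M. (2003).
Online convex programming and generalized infinitesimal gradient ascent.
\emph{International Conference on Machine Learning}, 928--936.

\end{thebibliography}

\appendix

\section{Note on Strong Convexity}\label{app:sc}

In \citet{SBTO24}, $\Psi$ is convex and is differentiable on $\intr(\dom\Psi)$.
With $\Kcal^\circ=\Kcal\cap\intr(\dom\Psi)$, their definition of strong convexity on $\Kcal$ is
\begin{equation}\label{eq:tangent}
  \Psi(\z)\ge\Psi(\w)+\inpr{\nabla\Psi(\w),\z-\w}+\frac\lambda2\norm{\z-\w}^2
  \qquad(\z\in\Kcal,\ \w\in\Kcal^\circ).
\end{equation}
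It is understood that $\Kcal^\circ\ne\emptyset$, as otherwise \eqref{eq:tangent} says nothing about $\lambda$.
We used strong convexity only to prove \eqref{eq:growth}, so it suffices to derive \eqref{eq:growth} from \eqref{eq:tangent}.

If $\y\in\Kcal^\circ$, then $\w=(1-\tau)\mub+\tau\y$ lies in $\Kcal^\circ$.
Average \eqref{eq:tangent} at $\z=\mub$ and $\z=\y$ with weights $1-\tau$ and $\tau$.
The gradient terms cancel and leave \eqref{eq:sc} for the pair $(\mub,\y)$, so \eqref{eq:growth} follows as before.
For general $\y\in\Kcal$, fix $\y^\circ\in\Kcal^\circ$ and put $\y_\varepsilon=(1-\varepsilon)\y+\varepsilon\y^\circ\in\Kcal^\circ$ for $\varepsilon\in(0,1)$.
By the convexity of $f$,
\[
  \frac\lambda2\norm{\mub-\y_\varepsilon}^2\le f(\y_\varepsilon)-f(\mub)\le(1-\varepsilon)f(\y)+\varepsilon f(\y^\circ)-f(\mub).
\]
Letting $\varepsilon\downarrow0$ gives \eqref{eq:growth}.

\section{Tightness of the Constant Factor in Lemma~\ref{lem:decoding}}\label{app:tight}

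Lemma~\ref{lem:decoding} and Lemma~\ref{lem:compare} with $\ub=\thb$ together give
\[
  \E[L(\psi_\Omega(\thb);\y)]\le\frac{4\gamma}{\lambda\nu}S_\Omega(\thb;\y),
\]
which is Lemma~3.1 of \citet{SBTO24}.
Their Appendix~D places the best numerical constant for this decoder between $2/\ln2$ and $4$.
The following example shows that it is $4$.

Take $\Ycal=\{0,1\}\subseteq\R$, $L(z;y)=|z-y|$, and $\Psi(z)=\lambda z^2/2$, so that $\nu=\gamma=1$.
Let $y=0$ and $\theta=\lambda s$ with $0<s<\frac12$.
Then $\mu=s$, $y^*=0$, and $p=2s$.
The expected target loss is $2s^2$, and $S_\Omega(\theta;y)=\lambda s^2/2$.
Both Lemma~\ref{lem:decoding} and the displayed inequality therefore hold with equality.

\end{document}
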